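# Pick-to-Learn Bounds by Averaging Train-Test Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Pick-to-Learn with early stopping (P2L-ES) certifies the risk of a learned model without withholding data (Marks and Paccagnan, 2025). Its guarantee was obtained through a four-lemma reduction to a compression bound of Campi and Garatti (2023), whose proof was recently shortened by Paccagnan and Tirlea (2026). In this work, we prove the guarantee directly, using neither the reduction nor the compression bound. The argument has three steps. First, we give each train-test split of the data a score with mean at most one. Second, we observe that deleting unpicked examples does not alter a run of P2L-ES, so that a large risk forces a large average score. Third, we apply Markov's inequality. The proof takes about a page, retains the original constants, and covers distributions with atoms and order-dependent learners without a separate argument. It also yields the compression bound itself in a few more lines.

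## 1 INTRODUCTION

A risk certificate is easier to trust and to adapt when its proof is easy to check. The train-test approach is the standard example (Langford, 2005): a hypothesis of risk $r$ passes $t$ independent tests with probability $(1-r)^t$, so a clean test record is evidence that $r$ is small. Certificates that allow training on all the data usually take more work, since the same examples both select and assess the hypothesis.

Sample compression (Littlestone and Warmuth, 1986) provides certificates of the second kind. Campi and Garatti (2023) proved a particularly sharp one for compressions with the *preference* property, and Paccagnan et al. (2023) designed the Pick-to-Learn meta-algorithm to make it available for arbitrary learners. Marks and Paccagnan (2025) then capped the number of iterations. Their main theorem bounds the risk in terms of the number of examples picked plus the number of remaining examples on which the final hypothesis fails.

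The simplest existing route to this theorem that we know of has three stages. Firstly, Marks and Paccagnan (2025, Lemmas 1–4) show that two compression functions are preferent, and that the risk is at most the probability that a new example changes the second one. Secondly, this probability must be bounded. Campi and Garatti (2023, Theorem 4) do so by infinite-dimensional duality. Paccagnan and Tirlea (2026), whose work is the closest to ours, replace duality with counting. They assume an atomless distribution, use exchangeability to form a triangular array of probabilities, combine inequalities along its rows and columns, and then remove the assumption on atoms separately. Finally, the resulting threshold must be compared with the one in the theorem (Campi and Garatti, 2023, Proposition 8).

In this paper, we derive the theorem from the formula $(1-r)^t$. We score every train-test split, average the scores, and bound the average from below on the observed sample. Neither a probability of change of compression nor an array of probabilities appears. We also never partition events according to which subset is selected, which is the step that requires care with atoms. The complete proof is in Appendix A, and the only probabilistic facts it uses are independence and Markov's inequality.

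Several ingredients have earlier sources. Bousquet et al. (2020) and Hanneke and Kontorovich (2021) use a block of examples that misses a stable compression set as a test set; they take a union bound over blocks and obtain different bounds. Counting the subsamples that contain a defining set goes back at least to Clarkson and Shor (1989). Identities obtained by deleting one random example appear in Gärtner and Welzl (2001) and Calafiore (2026, equation (8)), and the latter paper also gives sharp risk bounds under an additional ordering assumption. Our scores are e-values, for which averaging is standard (Vovk and Wang, 2021), including over data splits (Wasserman et al., 2020). The uniform weighting of sample sizes is that of Campi and Garatti (2023). Our contribution is the short proof assembled from these ideas; the bounds themselves are not new.

## 2 BACKGROUND

We first describe the algorithm and then the function that appears in its guarantee.

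### 2.1 Pick-to-Learn with Early Stopping

Let $z_1,\dots,z_N$, with $N\ge1$, be independent examples drawn from an arbitrary distribution $P$ on a measurable space $\mathcal Z$. We write $D$ for their multiset and $[N]=\{1,\dots,N\}$. The following are fixed before the data are drawn:

- a set $\mathcal H$ of hypotheses and an initial hypothesis $h_0\in\mathcal H$;
- a learner $L$ mapping finite lists of examples to $\mathcal H$;
- for each $g\in\mathcal H$, a total order $\le_g$ on $\mathcal Z\cup\{\texttt{Stop}\}$;
- a maximum number of iterations $M\ge0$.

An example $z$ is *inappropriate* for $g$ if $\texttt{Stop}\le_g z$, and *appropriate* otherwise. The risk of $g$ is

$$R(g)=P\{z:\texttt{Stop}\le_g z\}.$$

As is customary, all quantities of which we take probabilities or expectations are assumed measurable.

Algorithm 1 is the P2L-ES algorithm of Marks and Paccagnan (2025), run on the examples indexed by $S\subseteq[N]$. Indices serve only to tell identical examples apart, and choosing the least one affects neither the hypothesis nor the values picked.

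> **Algorithm 1** P2L-ES on $(z_i)_{i\in S}$
>
> **Initialise:** $J\leftarrow$ empty list, $g\leftarrow h_0$.
>
> **While** $|J|<M$:
> 1. Let $\bar z$ be the $\le_g$-largest of the candidates $\{z_i:i\in S\setminus J\}\cup\{\texttt{Stop}\}$.
> 2. If $\bar z=\texttt{Stop}$, leave the loop.
> 3. Append to $J$ the least $i\in S\setminus J$ with $z_i=\bar z$.
> 4. Set $g\leftarrow L\big((z_i)_{i\in J}\big)$.
>
> **Return** $h_S=g$ and $J_S=J$.

The output on the full dataset consists of the hypothesis $h=h_{[N]}$ and the multiset $T=\{z_i:i\in J_{[N]}\}$.

### 2.2 The Risk Threshold

For $\delta\in(0,1)$ and $0\le k<N$, let

$$\Psi_{k,\delta}(\varepsilon)=\frac{\delta}{2N}\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{-(N-m)}+\frac{\delta}{6N}\sum_{m=N+1}^{4N}\frac{\binom mk}{\binom Nk}(1-\varepsilon)^{m-N}.\tag{1}$$

The threshold $\bar\varepsilon(k,\delta)$ is the solution of $\Psi_{k,\delta}(\varepsilon)=1$ in $[k/N,1)$, and $\bar\varepsilon(N,\delta)=1$. This is the definition used by Marks and Paccagnan (2025); the endpoint $1$ can be excluded because the first sum diverges there.

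We give the first sum a name. For $0\le k\le N$ and $r\in[0,1]$, put

$$F_k(r)=\frac1N\sum_{m=k}^{N-1}\frac{\binom mk}{\binom Nk}(1-r)^{-(N-m)},\tag{2}$$

where $1/0=\infty$ and the empty sum $F_N$ is zero. Each $F_k$ is nonnegative and nondecreasing.

## 3 P2L-ES VIA TRAIN-TEST SPLITS

In this section, we state an inequality for general learning rules and apply it to P2L-ES.

### 3.1 Averaging over Splits

A *learning rule* assigns to each $S\subseteq[N]$ a hypothesis $h_S$ that depends only on $(z_i)_{i\in S}$. We again write $h=h_{[N]}$. Any fixed notion of appropriateness may be used, with $R(g)$ the probability that an example drawn from $P$ is inappropriate for $g$.

**Definition 1.** *A set $C\subseteq[N]$ is a* core *of a given sample if*

*(i) $h_S=h$ whenever $C\subseteq S\subseteq[N]$, and*

*(ii) $z_i$ is appropriate for $h$ whenever $i\notin C$.*

This is the familiar stability requirement, imposed only on the hypothesis and on the sample at hand. Had we withheld any examples outside a core, we would have learned the same hypothesis and observed no test errors. A small core therefore provides many successful tests, and the next result adds up their evidence.

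**Proposition 1.** *Consider a learning rule and a random integer $K$ such that every sample has a core of size $K$. Then*

$$\mathbb E\big[F_K(R(h))\big]\le1.$$

The proof is in Appendix A.1. It accounts for each factor in (2). The factor $1/N$ averages over the size $m$ of the training set. The binomial ratio is the fraction of training sets of that size that contain the core. The power of $1-r$ is the reciprocal of the probability of passing the test.

### 3.2 The Generalisation Bound

We can now state the main theorem of Marks and Paccagnan (2025, Theorem 1), with unchanged assumptions and constants.

**Theorem 1.** *For every $\delta\in(0,1)$, the output $(h,T)$ of P2L-ES satisfies*

$$\mathbb P\Big\{R(h)\le\bar\varepsilon\big(|T|+|\{z\in D\setminus T:\texttt{Stop}\le_h z\}|,\ \delta\big)\Big\}\ge1-\delta.$$

The proof, given in Appendix A.2, checks that the picked and the inappropriate examples together form a core, and that $F_k(\bar\varepsilon(k,\delta))\ge1/\delta$ for $k<N$. Markov's inequality then applies.

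Nothing is assumed about $\mathcal H$, so its elements may be predictive distributions or Gaussian process posteriors. The proof thus also covers the Bayesian version of P2L-ES and its greedy subset-of-data instances (Marks and Paccagnan, 2025, Sections 4 and 5).

## 4 PREFERENT COMPRESSIONS

Proposition 1 also gives the general result on which the original proof relied. A *compression function* $\kappa$ maps each finite multiset to a sub-multiset. Following Paccagnan and Tirlea (2026), we call it *preferent* if $\kappa(U)\subseteq V\subseteq U$ implies $\kappa(V)=\kappa(U)$. Its probability of change is

$$\phi(D)=P\{z:\kappa(\kappa(D)\cup\{z\})\ne\kappa(D)\},$$

where unions add multiplicities. For $k<N$, the function $F_k$ increases strictly and continuously from $F_k(0)\le1$ to infinity, so $F_k(\varepsilon)=1/\delta$ has a unique solution $\varepsilon(k,\delta)\in(0,1)$. Set $\varepsilon(N,\delta)=1$.

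**Corollary 1** (Campi and Garatti, 2023, Theorem 4)**.** *If $\kappa$ is preferent and $\delta\in(0,1)$, then*

$$\mathbb P\{\phi(D)\le\varepsilon(|\kappa(D)|,\delta)\}\ge1-\delta.$$

This is the statement reproved by Paccagnan and Tirlea (2026). Appendix B derives it for all distributions at once. It is not used in the proof of Theorem 1.

## 5 CONCLUSIONS

We have shown that the P2L-ES certificate is a train-test bound averaged over all splits of the data. The only property of the algorithm that matters is that a maximum remains a maximum when other candidates are removed. For other variants of Pick-to-Learn, the same certificate follows as soon as one exhibits a core, which is a deterministic check on a single sample.

# Appendix

## A ADDITIONAL MATERIAL FOR SECTION 3

The next two subsections make up the entire proof of the main theorem.

### A.1 Proof of Proposition 1

*Proof.* Fix $S\subsetneq[N]$. Say that $S$ *passes* if $z_i$ is appropriate for $h_S$ for every $i\notin S$, and define its score by

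$$X_S=\begin{cases}(1-R(h_S))^{-(N-|S|)}&\text{if $S$ passes,}\\[2pt]0&\text{otherwise.}\end{cases}$$

Given $(z_i)_{i\in S}$, the hypothesis $h_S$ is fixed and the other examples are independent draws from $P$. Hence $S$ passes with conditional probability $(1-R(h_S))^{N-|S|}$. The conditional mean of $X_S$ is therefore $1$ if $R(h_S)<1$. It is $0$ if $R(h_S)=1$, since $S$ then almost surely fails. Thus $\mathbb E[X_S]\le1$, and the weighted average

$$W=\frac1N\sum_{m=0}^{N-1}\frac1{\binom Nm}\sum_{|S|=m}X_S$$

satisfies $\mathbb E[W]\le1$.

Now fix a sample and a core $C$ of size $K$. For $K\le m<N$, exactly $\binom{N-K}{m-K}$ sets $S$ of size $m$ contain $C$. By Definition 1, each of them has $h_S=h$ and passes. Discarding all other terms of $W$ gives

$$W\ \ge\ \frac1N\sum_{m=K}^{N-1}\frac{\binom{N-K}{m-K}}{\binom Nm}\,(1-R(h))^{-(N-m)}\ =\ F_K(R(h)),$$

where the equality uses $\binom NK\binom{N-K}{m-K}=\binom Nm\binom mK$. Taking expectations proves the claim. □

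### A.2 Proof of Theorem 1

We first exhibit a core and then apply Proposition 1. The idea of comparing two runs step by step comes from Paccagnan et al. (2023) and Marks and Paccagnan (2025).

**Lemma 1.** *For P2L-ES, the set $C=J_{[N]}\cup\{i:\texttt{Stop}\le_h z_i\}$ is a core.*

*Proof.* Property (ii) holds by construction. For (i), let $C\subseteq S\subseteq[N]$. The runs on $[N]$ and on $S$ start in the same state $(J,g)$. Suppose that they begin an iteration in the same state. The full run chooses either `Stop` or an index in $J_{[N]}\subseteq S$. The run on $S$ has this choice available and has no additional candidates, so it makes the same choice. By induction, the two runs agree throughout and end together. Hence $h_S=h$. □

*Proof of Theorem 1.* The core in Lemma 1 has size

$$K=|T|+|\{z\in D\setminus T:\texttt{Stop}\le_h z\}|.$$

Fix $k<N$ and write $\bar\varepsilon=\bar\varepsilon(k,\delta)$. Since $\bar\varepsilon\ge k/N$, each of the $3N$ terms of the second sum in (1) satisfies

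$$\frac{\binom mk}{\binom Nk}(1-\bar\varepsilon)^{m-N}=\prod_{j=N+1}^{m}\frac{1-\bar\varepsilon}{1-k/j}\le1.$$

Therefore $1=\Psi_{k,\delta}(\bar\varepsilon)\le\frac\delta2F_k(\bar\varepsilon)+\frac\delta2$, which gives $F_k(\bar\varepsilon)\ge(2-\delta)/\delta\ge1/\delta$.

If $R(h)>\bar\varepsilon(K,\delta)$, then $K<N$, because $\bar\varepsilon(N,\delta)=1$. Monotonicity of $F_K$ then gives $F_K(R(h))\ge1/\delta$. By Markov's inequality and Proposition 1,

$$\mathbb P\{R(h)>\bar\varepsilon(K,\delta)\}\ \le\ \mathbb P\{F_K(R(h))\ge1/\delta\}\ \le\ \delta.\qquad\square$$

## B ADDITIONAL MATERIAL FOR SECTION 4

*Proof of Corollary 1.* Write $D_S$ for the multiset $\{z_i:i\in S\}$ and consider the learning rule $h_S=\kappa(D_S)$. Call $z$ appropriate for a multiset $U$ if $\kappa(U\cup\{z\})=U$, so that $R(h)=\phi(D)$.

Choose any $C$ with $D_C=\kappa(D)$. For $S\supseteq C$ and $i\notin C$, both $D_S$ and $\kappa(D)\cup\{z_i\}$ lie between $\kappa(D)$ and $D$. By preference, $\kappa$ maps both to $\kappa(D)$. These are properties (i) and (ii), so $C$ is a core of size $K=|\kappa(D)|$.

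Finally, $\phi(D)>\varepsilon(K,\delta)$ implies $K<N$ and $F_K(\phi(D))\ge1/\delta$. By Proposition 1 and Markov's inequality, this has probability at most $\delta$. □
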